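# A Multiplicative-Weights Proof of the Sherali-Adams Approximation Schemes for Dense Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Yoshida and Zhou proved that, for fixed arity, domain and density, $O(1/\epsilon^2)$ rounds of the Sherali-Adams hierarchy approximate dense and locally dense Max-$k$-CSP within additive error $\epsilon$. We give a short elementary proof, with a number of rounds no larger than theirs. The rounding algorithm draws one local assignment from the relaxation and uses it to run multiplicative weights at every variable. Its analysis consists of a telescoping sum and a one-line regret bound, and uses neither conditioning of the relaxation nor information theory. A variant of the argument, together with a rounding lemma for matchings, recovers their additive guarantees for dense or locally dense bisection problems, and for assignment problems whose weights are dense or are the product of a locally dense and a dense distribution.

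**Keywords** Sherali-Adams hierarchy, approximation schemes, dense instances, locally dense instances, multiplicative weights

## 1 Introduction

An instance of Max-$k$-CSP has $n$ variables over a finite domain $D$ and weighted constraints on $k$ variables each. The task is to choose values that maximize the weighted average payoff. The problem is hard to approximate in general, but it has approximation schemes when the weights are well spread. This was shown for dense instances by Arora, Karger and Karpinski [3] and by Frieze and Kannan [9], for metric Max-Cut in [17], and for the class of locally dense instances in [16]. Dense assignment problems, in which the solution must be a permutation, have quasi-polynomial-time schemes [1].

### 1.1 The Sherali-Adams hierarchy

The $L$-round Sherali-Adams relaxation [15] replaces an assignment by consistent distributions on the sets of at most $L$ variables. De la Vega and Kenyon-Mathieu [18] showed that a constant number of rounds approximates dense Max-Cut. Yoshida and Zhou [19] obtained all the schemes above from this one hierarchy. Their proof conditions the LP solution until its variables are nearly independent, as measured by total correlation, and then rounds.

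### 1.2 Our results

Our main result is a simpler proof of their main theorem [19, Theorems 1 and 5]. Throughout, payoffs lie in $[0,1]$ and $\Delta$ is the density parameter.

**Theorem 1 (Informal version of Theorem 4)** *On $\Delta$-dense or $\Delta$-locally dense Max-$k$-CSP, the relaxation with $9k^5\ln|D|/(\Delta\epsilon^2)+k$ rounds can be rounded with additive loss at most $\epsilon$.*

The bound in [19] has $9k^24^k$ in place of $9k^5$, and $k^3\le 4^k$. As in [19], the additive guarantee gives a multiplicative one when the optimum is bounded below by a constant.

The method also yields the remaining theorems of [19].

**Theorem 2 (Informal version of Theorem 6)** *On $\Delta$-dense or $\Delta$-locally dense bisection Max-$k$-CSP, $O(k^5/(\Delta\epsilon^2))$ rounds give additive error at most $\epsilon$.*

**Theorem 3 (Informal version of Theorem 7)** *Fix $k$ and the density parameters. Consider a degree-$k$ assignment problem whose weights are dense, or are the product of a locally dense and a dense distribution. Then $O(\log n/\epsilon^2)$ rounds give additive error at most $\epsilon+O(1/\sqrt n)$.*

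Theorem 2 improves the $\epsilon^{-4}$ in the precise statement [19, Theorem 8]. Theorem 3 removes a factor $\log n$ from the second error term of [19, Theorems 6 and 7].

### 1.3 Proof overview

Suppose that $k=2$, so that the objective is $f(x,x)$ for a bilinear form $f$. Let $x$ be a good assignment and $p$ our current fractional assignment. Then
$$f(x,x)-f(p,p)=f(x-p,x)+f(p,x-p).$$
The right side is a linear function evaluated at $x-p$, and one random entry of $x$ gives an unbiased estimate of its coefficients. We feed these estimates to a multiplicative-weights learner at each variable. The expected regret of the learners is then exactly the objective value that we lose, up to normalization.

The regret bound for a variable $u$ involves only $x_u$ and the few entries of $x$ that were read. It therefore does not matter that the relaxation provides $x$ only on small sets.

### 1.4 Comparison to previous works

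The shortest earlier proofs that we know use correlation rounding, introduced in [4, 14]. For dense instances, Manurangsi and Raghavendra [12] sharpened the total correlation bound of [19], and Jain, Koehler and Risteski [11] gave a corrected proof of it. Brandão and Harrow [6] prove a closely related de Finetti theorem from the chain rule.

That route conditions the LP solution, finds a time at which an entropy potential barely drops, bounds the correlation of $k$ variables by such drops, and returns to the objective through Pinsker's inequality. Our proof of Theorem 1 has none of these steps, and it never shows that any variables are nearly independent. It has one quantitative cost: for dense instances our number of rounds grows as $k^3$, whereas [12] gives $k^2$.

Several ingredients are borrowed.

- The update rule and its regret bound are standard [2, 7].
- Extending a small sample of a good assignment, and analyzing the result through hybrids, goes back to [10]; see also [13, 18] and the recent subsampling theorem [5]. Those arguments fix the variables greedily, in blocks or one at a time.
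- Lemma 1 is a form of the reweighting by degrees in [16, 17].
- For Theorems 2 and 3 we do use conditional marginals, as in [14, 19]. We round them along alternating paths cut into short pieces, an idea of Arora, Frieze and Kaplan [1] that is also used in [19]. See [8] for a recent use of degree halving with sparse deletions.

Our contribution is the reduction of Sherali-Adams rounding to regret in Lemma 2, which we have not seen elsewhere. No result of the cited papers is used in the proofs.

### 1.5 Organization

Section 2 contains the definitions. Section 3 presents and analyzes the algorithm, and Section 4 completes the proof of the main theorem. The remaining sections concern only the extensions: Section 5 treats bisection and assignment problems, and Section 6 proves the rounding lemma they need.

## 2 Preliminaries

We write $n=|V|$, $q=|D|$ and $[k]=\{1,\dots,k\}$. We assume $n,q,k\ge2$ and $0<\epsilon,\Delta\le1$. Running times count arithmetic operations.

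*Constraint satisfaction problems:* An instance $\mathcal I=(V,\omega,P)$ consists of a distribution $\omega$ on $V^k$ and a payoff $P_S:D^k\to[0,1]$ for each $S=(v_1,\dots,v_k)\in V^k$. The value of $\alpha:V\to D$ is
$$\mathbf{val}(\alpha)=\mathbf E_{S\sim\omega}P_S(\alpha_{v_1},\dots,\alpha_{v_k}),$$
and $\mathbf{opt}$ is the largest value. If $S$ repeats a variable, we set $P_S$ to zero on tuples that give this variable two different values.

*Fractional assignments:* A fractional assignment $p$ consists of a distribution $p_v$ on $D$ for each $v\in V$. We extend functions on $D$ or $D^k$ multilinearly to distributions. For example, $g(p_v)=\sum_a p_v(a)g(a)$. Put
$$F(p)=\mathbf E_{S\sim\omega}P_S(p_{v_1},\dots,p_{v_k}).$$
If the values $\alpha_v\sim p_v$ are drawn independently, then
$$\mathbf E\,\mathbf{val}(\alpha)\ge F(p).\tag{1}$$
Indeed, a tuple $(a_1,\dots,a_k)$ that respects the repetitions in $S$ occurs with probability at least $\prod_i p_{v_i}(a_i)$, and all other tuples have payoff zero.

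*The relaxation:* An $L$-round solution $\mu$ consists of a distribution $\mu_A$ on $D^A$ for each $A\subseteq V$ with $|A|\le L$. These must be *consistent*: $\mu_A$ is the marginal of $\mu_B$ whenever $A\subseteq B$. Regarding tuples as sets in subscripts, the objective is
$$\mathbf{val}_{\rm LP}(\mu)=\mathbf E_{S\sim\omega}\mathbf E_{x\sim\mu_S}P_S(x_{v_1},\dots,x_{v_k}).$$
An optimal solution can be found in time $(nq)^{O(L)}$, and its value is at least $\mathbf{opt}$.

*Density conditions:* A distribution on a finite set $\Omega$ is $\Delta$-*dense* if no point has mass more than $1/(\Delta|\Omega|)$. A distribution $\omega$ on $V^k$ with marginals $d_1,\dots,d_k$ is $\Delta$-*locally dense* if, for all $S=(v_1,\dots,v_k)$,
$$\Delta\,\omega(S)\le \frac1{n^{k-1}}\sum_{i=1}^k d_i(v_i).\tag{2}$$
Either condition makes $\omega$ dense relative to a product distribution. Set $M=1/\Delta$ in the dense case and $M=3k^2/\Delta$ in the locally dense case.

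**Lemma 1** *If $\omega$ is $\Delta$-dense or $\Delta$-locally dense, then there is an explicit positive distribution $\rho$ on $V$ such that, for all $S$,*
$$w(S):=\frac{\omega(S)}{\rho(v_1)\cdots\rho(v_k)}\le M.$$

*Proof* In the dense case take $\rho$ uniform. Otherwise take $\rho(v)=\frac{1-1/k}{n}+\frac1{k^2}\sum_i d_i(v)$. Expanding the product and using $(1-1/k)^{k-1}\ge 1/3$ gives
$$\prod_i\rho(v_i)\ge\frac{(1-1/k)^{k-1}}{k^2n^{k-1}}\sum_i d_i(v_i)\ge\frac{\Delta\,\omega(S)}{3k^2}.\qquad\square$$

## 3 Multiplicative weights on a Sherali-Adams solution

Fix a $\Delta$-dense or $\Delta$-locally dense instance, and set
$$\eta=\frac{\epsilon}{kM},\qquad T=\left\lceil\frac{3k^2M\ln q}{\epsilon^2}\right\rceil,\qquad \ell=\frac{3k^2(k-1)M\ln q}{\epsilon^2}.\tag{3}$$
Let $\mu$ be an $(\ell+k)$-round solution. Note that $(k-1)T+1\le\ell+k$.

### 3.1 The algorithm

**Algorithm 1**

1. For each $t\in[T]$, independently draw a tuple $R_t\sim\rho^{k-1}$ and a uniform position $i_t\in[k]$. Let $U$ be the set of variables in these tuples. Draw $x\sim\mu_U$.
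2. Let every $p^1_v$ be uniform on $D$. For $t=1,\dots,T$ and each $v\in V$, let $S=(v_1,\dots,v_k)$ be obtained by inserting $v$ into $R_t$ at position $i=i_t$. For $a\in D$, set
$$g^t_v(a)=w(S)\,P_S\big(p^t_{v_1},\dots,p^t_{v_{i-1}},\,a,\,x_{v_{i+1}},\dots,x_{v_k}\big),\tag{4}$$
$$p^{t+1}_v(a)=p^t_v(a)\,\frac{1+\eta\,g^t_v(a)}{1+\eta\,g^t_v(p^t_v)}.$$
3. Choose $t\in[T]$ uniformly, and output independent values $\alpha_v\sim p^t_v$.

The denominator in the update ensures that $p_v^{t+1}$ is again a distribution.

### 3.2 The loss equals the regret

For the analysis, also draw an independent *test variable* $u\sim\rho$ in Step 1, and draw $x$ from $\mu_{U\cup\{u\}}$. This is possible because $|U|+1\le\ell+k$. By consistency, it does not change the distribution of the algorithm's run. All expectations in Sections 3 to 5.1 include the choice of $u$.

Let $U_t$ be the set of variables in $R_1,\dots,R_{t-1}$. The *history* $H_t$ consists of the draws $(R_s,i_s)_{s<t}$ and the values of $x$ on $U_t$. In Algorithm 1, $p^t$ is a function of $H_t$.

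**Lemma 2** *Let $p^t$ be any fractional assignment that is a function of $H_t$, and define $g^t$ by (4). Then*
$$k\,\mathbf E\big[g^t_u(x_u)-g^t_u(p^t_u)\big]=\mathbf{val}_{\rm LP}(\mu)-\mathbf E F(p^t)\qquad\text{and}\qquad \mathbf E\big[g^t_u(x_u)^2\big]\le M.$$

*Proof* Let $i=i_t$, and let $S$ be obtained by inserting $u$ into $R_t$ at position $i$. Then $S\sim\rho^k$, and $S$, $i$ and the earlier draws $(R_s,i_s)_{s<t}$ are mutually independent. Given all three, consistency says that $x$ restricted to $U_t\cup S$ has law $\mu_{U_t\cup S}$. Hence:

- $i$ is independent of $(S,H_t,x|_S)$, since this law does not depend on $i$;
- $S$ is independent of $H_t$, since $x|_{U_t}$ has law $\mu_{U_t}$ whatever $S$ is;
- given $S$, the restriction $x|_S$ has law $\mu_S$.

For $0\le j\le k$, define the hybrid
$$h_j=P_S(p^t_{v_1},\dots,p^t_{v_j},x_{v_{j+1}},\dots,x_{v_k}).$$
Then $g^t_u(x_u)-g^t_u(p^t_u)=w(S)(h_{i-1}-h_i)$. By the first fact, averaging over $i$ telescopes, so
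$$k\,\mathbf E\big[g^t_u(x_u)-g^t_u(p^t_u)\big]=\mathbf E[w(S)h_0]-\mathbf E[w(S)h_k].$$
The factor $w(S)$ changes the law of $S$ from $\rho^k$ to $\omega$. Thus the first term is $\mathbf{val}_{\rm LP}(\mu)$ by the third fact, and the second is $\mathbf EF(p^t)$ by the second fact.

Finally, $g^t_u(x_u)^2\le w(S)^2\le Mw(S)$ and $\mathbf E\,w(S)=1$. $\square$

### 3.3 The regret is small

Since $z-z^2/2\le\ln(1+z)\le z$ for $z\ge0$, we have
$$y-z\le\frac1\eta\ln\frac{1+\eta y}{1+\eta z}+\frac\eta2\,y^2\qquad\text{for all }y,z\ge0.\tag{5}$$

**Lemma 3** *In every run of Algorithm 1, for all $v\in V$ and $a\in D$,*
$$\sum_{t=1}^T\big(g^t_v(a)-g^t_v(p^t_v)\big)\le\frac{\ln q}{\eta}+\frac\eta2\sum_{t=1}^T g^t_v(a)^2.$$

*Proof* Apply (5) to each term. The logarithms sum to $\ln\big(p_v^{T+1}(a)/p_v^1(a)\big)\le\ln q$. $\square$

## 4 Putting things together

**Theorem 4** *Let $\mathcal I$ be a $k$-CSP instance whose scope distribution $\omega$ is $\Delta$-dense or $\Delta$-locally dense, and let $\ell\le 9k^5\ln q/(\Delta\epsilon^2)$ be given by (3). The $(\ell+k)$-round Sherali-Adams relaxation has additive integrality gap at most $\epsilon$. A randomized rounding algorithm finds an assignment of value at least $\mathbf{opt}-\epsilon$ in expected time $(nq)^{O(\ell)}$, which is $n^{O(\ell)}$ for a fixed domain.*

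*Proof* Let $\mu$ be an optimal solution. Apply Lemma 3 with $v=u$ and $a=x_u$, take expectations, and substitute Lemma 2. This gives
$$\mathbf{val}_{\rm LP}(\mu)-\frac1T\sum_{t=1}^T\mathbf EF(p^t)\le k\left(\frac{\ln q}{\eta T}+\frac{\eta M}{2}\right)\le\frac\epsilon3+\frac\epsilon2=\frac{5\epsilon}6.\tag{6}$$
By (1), the output of Algorithm 1 has expected value at least $\mathbf{val}_{\rm LP}(\mu)-5\epsilon/6$. This bounds the integrality gap.

Values lie in $[0,1]$, so a run reaches $\mathbf{val}_{\rm LP}(\mu)-\epsilon\ge\mathbf{opt}-\epsilon$ with probability at least $\epsilon/6$. We repeat the algorithm until it does. $\square$

This completes the proof of the main theorem.

## 5 Bisection and assignment problems

Both problems are CSPs with *capacities*. These are integers $c_a\ge0$, for $a\in D$, that sum to $n$. An assignment is *feasible* if it uses each value $a$ exactly $c_a$ times, and $\mathbf{opt}$ now refers to feasible assignments. The $L$-round relaxation has the additional standard constraints
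$$\sum_{v\in V}\ \Pr_{y\sim\mu_{A\cup\{v\}}}\big[\,y|_A=\beta,\ y_v=a\,\big]=c_a\,\mu_A(\beta)\qquad(|A|\le L-1,\ \beta\in D^A,\ a\in D).\tag{7}$$
For bisections these are the constraints of [19]. For permutations, the display in [19] sums over $\beta$; we read it as one equation for each $\beta$, which is the form preserved by conditioning.

A fractional assignment $p$ is *feasible* if $\sum_vp_v(a)=c_a$ for all $a$.

### 5.1 A feasible fractional assignment

The updates in Algorithm 1 need not preserve feasibility. We keep Step 1 and the parameters (3), but now let
$$p^t_v(a)=\Pr_{y\sim\mu_{U_t\cup\{v\}}}\big[\,y_v=a\ \big|\ y|_{U_t}=x|_{U_t}\big].$$
By (7), every $p^t$ is feasible.

**Lemma 4** *Inequality (6) also holds for these fractional assignments.*

*Proof* Define $g^t$ by (4). Lemma 2 applies, so it suffices to prove that the inequality of Lemma 3 holds in expectation at $v=u$ and $a=x_u$.

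For $a\in D$, let $\bar g^t(a)=\mathbf E[g^t_u(a)\mid u,H_t]$. Given $(u,H_t)$, the value $x_u$ has law $p^t_u$. Therefore
$$\mathbf E\,\bar g^t(x_u)=\mathbf E\,\bar g^t(p^t_u)=\mathbf E\,g^t_u(p^t_u).\tag{8}$$
For each fixed $a$, put
$$Z(a)=\prod_{t=1}^T\frac{1+\eta\,g^t_u(a)}{1+\eta\,\bar g^t(a)}.$$
The $t$-th factor is a function of $(u,H_{t+1})$ and has mean $1$ given $(u,H_t)$. Thus $\mathbf EZ(a)=1$, and by Jensen's inequality
$$\mathbf E\ln Z(x_u)\le\ln\sum_a\mathbf EZ(a)=\ln q.$$
Now apply (5) with $y=g^t_u(x_u)$ and $z=\bar g^t(x_u)$, sum over $t$, take expectations, and use (8). $\square$

### 5.2 A feasible integral assignment

The following lemma is proved in Section 6.

**Lemma 5** *Let $\omega$ be $\Delta$-dense or $\Delta$-locally dense. Given a feasible fractional assignment $p$, a randomized polynomial-time algorithm finds a feasible assignment $\alpha$ with*
$$\mathbf E\,\mathbf{val}(\alpha)\ge F(p)-\frac{6k^2}{\sqrt{\Delta n}}.$$

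**Theorem 5** *Let $\mathcal I$ be a $\Delta$-dense or $\Delta$-locally dense $k$-CSP instance with capacities, and let $\ell$ be given by (3). From any $(\ell+k)$-round solution $\mu$ satisfying (7), one can find a feasible assignment of value at least $\mathbf{val}_{\rm LP}(\mu)-\epsilon-6k^2/\sqrt{\Delta n}$ in expected time $(nq)^{O(\ell)}$.*

*Proof* Choose $t\in[T]$ uniformly and apply Lemma 5 to the assignment $p^t$ of Lemma 4. Repeat as in the proof of Theorem 4. $\square$

### 5.3 Bisection Max-$k$-CSP

Here $D=\{0,1\}$, $n$ is even, and $c_0=c_1=n/2$.

**Theorem 6** *Let $\mathcal I$ be a $\Delta$-dense or $\Delta$-locally dense bisection $k$-CSP instance, and let $\ell=72k^5/(\Delta\epsilon^2)$. The $(\ell+k)$-round relaxation has additive integrality gap at most $\epsilon$, and a bisection of value at least $\mathbf{opt}-\epsilon$ can be found in expected time $n^{O(\ell)}$.*

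*Proof* Let $\mu$ be an optimal solution. If $n\le\ell$, then (7) with $A=V$ shows that $\mu_V$ is supported on bisections, and the best of them has value at least $\mathbf{val}_{\rm LP}(\mu)$. If $n>\ell$, then $6k^2/\sqrt{\Delta n}\le6\epsilon/\sqrt{72k}\le\epsilon/2$, and we apply Theorem 5 with $\epsilon/2$. $\square$

### 5.4 Assignment problems

An instance of the degree-$k$ assignment problem is a distribution $\omega$ on $V^k\times V^k$. A permutation $\pi$ of $V$ has value $n^k\sum_S\omega(S,\pi(S))$. Its relaxation has $D=V$ and $c_a=1$, and maximizes $n^k\sum_{S,W}\omega(S,W)\mu_S(W)$.

**Theorem 7** *Suppose that one of the following holds.*

*(a) $\omega$ is $\Delta$-dense. In this case put $\Delta'=1$ and $\ell=3k^2(k-1)\ln n/(\epsilon^2\Delta^2)$.*

*(b) $\omega(S,W)=\omega'(S)\,\omega''(W)$, where $\omega'$ is $\Delta'$-locally dense and $\omega''$ is $\Delta$-dense. In this case put $\ell=9k^4(k-1)\ln n/(\epsilon^2\Delta^2\Delta')$.*

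*Then the $(\ell+k)$-round relaxation has additive integrality gap at most*
$$\epsilon+\frac{6k^2}{\Delta\sqrt{\Delta' n}},$$
*and a permutation within this error of the optimum can be found in expected time $n^{O(\ell)}$.*

*Proof* We form a CSP with unit capacities. In case (a), use the uniform scope distribution and $P_S(W)=\Delta n^{2k}\omega(S,W)$. In case (b), use the scope distribution $\omega'$ and $P_S(W)=\Delta n^k\omega''(W)$. The payoffs lie in $[0,1]$. Both the integral and the LP objective of this CSP are $\Delta$ times the original ones. Apply Theorem 5 with error parameter $\epsilon\Delta$, and divide by $\Delta$. $\square$

Case (b) is the hypergraph isomorphism result of [19]. In both cases $\ell$ is no larger than the value used there.

## 6 Proof of Lemma 5

We may assume $6k^2<\sqrt{\Delta n}$, since otherwise any feasible assignment will do.

*A multigraph:* Replace each value $a$ by $c_a$ *slots*, and spread the mass $p_v(a)$ evenly over them. This gives a doubly stochastic matrix between variables and slots.

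Let $G$ be a bipartite multigraph between variables and slots with maximum degree at most $N$. Give a tuple of edges $(e_1,\dots,e_k)$ the *weight* $\omega(S)N^{-k}$, where $S$ is the tuple of their variable endpoints. Its *payoff* is $P_S$ evaluated at the values of their slots. Let $F_N(G)$ be the sum of weight times payoff over all tuples. The total weight is at most $1$.

Start with the least power of two $N\ge n^2$. Round the matrix entries down to multiples of $1/N$, and represent an entry $j/N$ by $j$ parallel edges. Each row loses mass at most $1/n$, so $F_N(G)\ge F(p)-k/n$.

*Halving the degree:* Suppose $N\ge2$, and put $\theta=k/\sqrt{\Delta nN}<1$. At every vertex, pair up the incident edges, leaving at most one unpaired. Each edge has at most one partner at each end. Since $G$ is bipartite, the pairings link its edges into paths and even cycles.

Delete each edge independently with probability $\theta$, and call the remaining linked components *pieces*. In each piece, independently keep one of its two alternating classes, chosen uniformly. (For a single edge, one class is empty.) The resulting graph $G'$ contains at most one edge of each pair, so its maximum degree is at most $N/2$.

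Call a tuple *bad* if one of its edges is deleted or two of its entries lie in the same piece. Given the deletions, any other tuple survives with probability $2^{-k}$, and its weight is multiplied by $2^k$ when $N$ is halved. Hence $F_N(G)-\mathbf EF_{N/2}(G')$ is at most the expected weight of the bad tuples.

*The weight of bad tuples:* Deletions contribute at most $k\theta$.

For the rest we use (2), which also holds in the dense case if all $d_i$ are taken to be uniform. It bounds the weights by $1/\Delta$ times a sum of $k$ product measures on tuples of edges. In each of these products, every factor has total mass at most $1$, and all factors but one give each edge mass $1/(nN)$.

Fix one of these products and two positions. At least one of the two positions gives each edge mass $1/(nN)$. Whichever edge occupies the other position, its piece has expected size at most
$$1+2\sum_{s\ge1}(1-\theta)^s\le\frac2\theta.$$
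Summing over products and pairs of positions, we obtain
$$F_N(G)-\mathbf EF_{N/2}(G')\le k\theta+\frac k\Delta\binom k2\frac{2}{\theta nN}\le\frac{2k^2}{\sqrt{\Delta nN}}.$$

*Conclusion:* Repeat the halving until $N=1$. The graph is then a matching $G^*$. Extend it arbitrarily to a perfect matching, which defines a feasible assignment $\alpha$. Payoffs are nonnegative, so $\mathbf{val}(\alpha)\ge F_1(G^*)$. The total expected loss is at most
$$\frac kn+\frac{2k^2}{\sqrt{\Delta n}}\sum_{j\ge1}2^{-j/2}\le\frac{6k^2}{\sqrt{\Delta n}}.$$
The initial graph has at most $2n^3$ edges and there are $O(\log n)$ halving steps, so the algorithm runs in polynomial time. $\square$
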